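# The Optimal Sample Complexity of Nonsmooth Nonconvex–Strongly-Concave Minimax Problems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic minimax problems whose minimizing variable lies on a Riemannian manifold. The objective is strongly concave in the maximizing variable and its gradient in that variable is Lipschitz. In the minimizing variable it need not be smooth or weakly convex, so robust training of ReLU networks with orthonormal weights is covered. We determine the dimension-free number of stochastic gradients needed to find a $(\delta,\epsilon)$-Goldstein stationary point of the primal function. For all sufficiently small $\epsilon$ it is

$$\Theta\!\left(\frac{\kappa^2\sigma^2\Delta}{\delta\epsilon^3}\,\log^2\frac1\epsilon\right),$$

with universal constants, where $\kappa\ge3$ is the condition number, $\sigma^2>0$ the variance and $\Delta$ the initial gap. A multilevel descent ascent method attains this bound on every complete manifold, with no dependence on curvature. The lower bound holds for all randomized algorithms, even if the only noise is additive Gaussian noise in the dual gradient. Thus nonsmoothness, which costs nothing in stochastic minimization, has a price in minimax problems: a worse dependence on $\kappa$ and an unavoidable squared logarithm.

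## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal M}\ \Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y). \tag{1}$$

Here $\mathcal M$ is a Riemannian manifold, $\mathcal Y$ is a closed convex subset of a Euclidean space, and $f(x,\cdot)$ is strongly concave. Only stochastic gradients of $f$ are available. Huang and Gao [1] analyzed Riemannian gradient descent ascent for (1), with two applications in view.

**1) Robust training with orthonormal weights.** The weights $x$ of a network lie on a product of Stiefel manifolds. An adversary chooses a distribution $y$ over a finite list of attacks.

**2) Distributionally robust learning.** The model again lies on a manifold, and the adversary reweights the training samples or groups of them.

With a quadratic regularizer, both objectives have the form

$$f(x,y)=\sum_i y_i\,\ell_i(x)-\frac\mu2\|y-\bar y\|^2,\qquad y\ \text{in a simplex}. \tag{2}$$

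The guarantees in [1] need a Lipschitz gradient in $x$, as do the optimal rates found since [4–7]. The networks trained in [1] contain ReLU and max-pooling layers, so their gradients jump and no such Lipschitz constant exists. However, the dual gradient $\nabla_yf=\ell(x)-\mu(y-\bar y)$ is still Lipschitz whenever the losses are. We ask how many samples (1) requires when this is the only smoothness available.

We use the standard criterion for Lipschitz objectives [9]: some average of gradients of $\Phi$ within distance $\delta$ should have norm at most $\epsilon$. Our **contributions** are the following.

1. We give a multilevel Riemannian gradient descent ascent method (ML-RGDA). For small $\epsilon$ it uses $O(\kappa^2\sigma^2\Delta\,\delta^{-1}\epsilon^{-3}\log^2(1/\epsilon))$ samples, independently of dimension and curvature (Theorem 1).
2. We prove a matching lower bound for all randomized algorithms, including the factor $\kappa^2$ and both logarithms (Theorem 2). This is the main result. It holds on Euclidean spaces and on large spheres.
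3. We separate the nonsmooth problem from the smooth one. At $\delta\asymp\epsilon/(\kappa L)$, where the criterion reduces to ordinary stationarity for smooth objectives, the complexity rises from order $\kappa\epsilon^{-4}$ to exactly $\kappa^3\epsilon^{-4}$ (Corollary 1).

## 2 Related Works

### 2.1 Minimax Optimization

For smooth objectives, Euclidean stochastic descent ascent needs $O(\kappa^3\epsilon^{-4})$ samples [2]. The Riemannian version in [1] needs $O(\kappa^4\epsilon^{-4})$, or $\tilde O(\kappa^4\epsilon^{-3})$ when smooth samples can be reused. SAPD+ [4] achieves $O(\kappa\epsilon^{-4})$, and the linear dependence on $\kappa$ was recently shown to be necessary [5–7].

For nonsmooth objectives, the $\tilde O(\epsilon^{-6})$ bound of Lin, Jin and Jordan [3] requires weak convexity, which ReLU networks lack. The closest work is that of Shi and Luo [8], who drop weak convexity. In the strongly concave case they reach a generalized Goldstein stationary point of $\Phi$ with $O(d_x^{7/2}d_y\,\delta^{-3}\epsilon^{-6})$ function values, where $d_x,d_y$ are the dimensions. They do not assume a Lipschitz dual gradient. Under our assumptions, one can also solve each inner problem accurately and apply the inexact-gradient method of [14]. This costs $\tilde O(\kappa^2\delta^{-1}\epsilon^{-5})$ samples.

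### 2.2 Nonsmooth and Riemannian Optimization

Finite-time guarantees for Goldstein stationarity began with [9, 10]. Cutkosky, Mehta and Orabona [11] obtained the optimal stochastic rate $\delta^{-1}\epsilon^{-3}$ by a reduction to online learning. Kornowski [12] showed that exact gradients do not improve this rate for zero-respecting algorithms. Sahinoglu, Sun and Shahrampour [13] extended the reduction to embedded manifolds, with a curvature error term that requires $\delta=O(\epsilon)$.

### 2.3 Techniques

Our gradient estimator uses multilevel Monte Carlo [15] in its randomized form [16]. Its application to the output of a strongly convex stochastic solver follows Asi et al. [17]; see also [18].

The lower bound uses randomly embedded chain functions [19, 20], flat regions that hide small coordinates [21], and Gaussian conditioning [22]. A quadratic lifting from minimization to minimax problems appears in [5]. The new ingredients are a chain whose gradient has a harmonic tail, a lifting that hides this tail until the dual solution is accurately estimated, and the use of Hilbert's inequality to control what the tail leaks.

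**Notation.** We write $\operatorname{dist}$ for Riemannian distance, $\operatorname{grad}$ for Riemannian gradients and $\mathcal P_S$ for projection onto a convex set $S$. Matrix norms are operator norms. The symbols $c,C,O,\Theta$ involve universal constants only.

## 3 Preliminaries

Let $\mathcal M$ be connected and finite-dimensional. We use a smooth retraction $R_x:T_x\mathcal M\to\mathcal M$ whose derivative $DR_x(v)$ is invertible for almost every $v$. We also use linear maps $\mathcal T_v:T_x\mathcal M\to T_{R_x(v)}\mathcal M$, continuous in $(x,v)$, such that

$$\|\mathcal T_v\|\le1,\qquad \mathcal T_vv=DR_x(v)[v]. \tag{3}$$

Integrating along $s\mapsto R_x(sv)$ gives $\operatorname{dist}(x,R_x(v))\le\|v\|$.

On every complete manifold, the exponential map with parallel transport qualifies. Indeed, conjugate points are isolated along each geodesic, so the derivative is invertible almost everywhere.

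On the Stiefel manifold, the polar retraction with $\mathcal T_V=DR_X(V)$ also qualifies. It is analytic with $DR_X(0)=I$. It is nonexpansive because the singular values of $X+V$ are at least one, so the polar factor is the projection onto the unit spectral-norm ball.

**Definition 1.** Let $\partial_\delta\Phi(x)$ be the closed convex hull of the vectors $\mathcal T_v^*\operatorname{grad}\Phi(R_x(v))$, over all $\|v\|\le\delta$ for which the gradient exists. Let $\|\operatorname{grad}\Phi(x)\|_\delta$ be the least norm in this set. We call $x$ a $(\delta,\epsilon)$-stationary point if $\|\operatorname{grad}\Phi(x)\|_\delta\le\epsilon$.

For the exponential map within the injectivity radius, this is the notion of [13]. Using Clarke subgradients gives a set between $\partial_\delta\Phi$ and $\partial_{2\delta}\Phi$, and our theorems hold for that version too.

Passing to the affine hull, we take $\mathcal Y$ to have nonempty interior.

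**Assumption 1.** $\|\nabla_yf(x,y)-\nabla_yf(x',y')\|\le L\,(\operatorname{dist}(x,x')+\|y-y'\|)$.

**Assumption 2.** Each $f(x,\cdot)$ is $\mu$-strongly concave. Its maximizer is $y^*(x)$, and $\kappa=L/\mu$.

**Assumption 3.** $\Phi$ is $G$-Lipschitz. The starting point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|y_0-y^*(x_0)\|\le\kappa\delta$.

Let $\Omega$ be the set of points at which $f(\cdot,y)$ is differentiable for every $y$. Lemma 1 shows that it has full measure.

**Assumption 4.** Each oracle call at $(x,y)$ uses a fresh sample. It returns an unbiased estimate of $\nabla_yf(x,y)$ and, if $x\in\Omega$, an unbiased estimate of $\operatorname{grad}_xf(x,y)$. Each has variance at most $\sigma^2$.

The function $\Phi$ is $G$-Lipschitz whenever every $f(\cdot,y)$ is. The condition on $y_0$ is weaker than the condition $y_0=y^*(x_0)$ used in [1], and Remark 1 relaxes it further.

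## 4 A Multilevel Riemannian Gradient Method

Throughout this section, $\epsilon\le\min\{G,\ \kappa L\delta,\ \Delta/\delta\}$.

### 4.1 The Gradient Estimator

For each integer $j$, define an accuracy, a step size and a number of steps:

$$s_j=2^{1-j}\kappa L\delta,\qquad \lambda_j=\min\Big\{\frac1L,\ \frac{\mu s_j^2}{2L^2\sigma^2}\Big\},\qquad n_j=\Big\lceil\frac2{\mu\lambda_j}\Big\rceil\le3\kappa+\frac{4\kappa^2\sigma^2}{s_j^2}.$$

The routine $\mathrm{Ascent}(z,y,j)$ performs $n_j$ updates $y\leftarrow\mathcal P_{\mathcal Y}(y+\lambda_jw)$, where $w$ is a fresh estimate of $\nabla_yf(z,y)$. We write $\bar g(z,y,s)$ for the mean of $1+\lfloor\sigma^2/s^2\rfloor$ fresh estimates of $\operatorname{grad}_xf(z,y)$.

Let $j_0$ and $j_1$ be the least nonnegative integers with $s_{j_0}\le G$ and $s_{j_1}\le\epsilon/8$. Put $J=j_1-j_0\ge1$ and

$$p_j=\frac{s_j^2}{G^2}\min\{J,\ 2^{j-j_0}\},\qquad j_0<j\le j_1.$$

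Since $p_j\le2^{-(j-j_0)}$, these numbers sum to at most one.

> **Algorithm 1:** $\mathrm{Estimate}(z,y^0)$
>
> 1. Draw a level $l$, equal to $j$ with probability $p_j$ for $j_0<j\le j_1$, and equal to $j_0$ otherwise.
> 2. For $j=1,\dots,l$, set $y^j=\mathrm{Ascent}(z,y^{j-1},j)$.
> 3. Set $\hat g=\bar g(z,y^{j_0},G)$.
> 4. If $l>j_0$, add $p_l^{-1}\big[\bar g(z,y^l,s_l)-\bar g(z,y^{l-1},s_l)\big]$ to $\hat g$. Return $\hat g$.

### 4.2 The ML-RGDA Algorithm

Set $K=\lceil8\Delta/(\delta\epsilon)\rceil$, $T=\lceil(66G/\epsilon)^2\rceil$, $D=\delta/2$ and $\gamma=D/(11G\sqrt T)$.

> **Algorithm 2:** ML-RGDA
>
> For $k=0,\dots,K-1$:
>
> 1. Set $u_1=0\in T_{x_k}\mathcal M$.
> 2. For $t=1,\dots,T$:
>    - Draw $v_t$ uniformly from the ball of radius $D/\sqrt T$ around $u_t$, and $\zeta_t$ uniformly from $[0,1]$.
>    - Set $z_t=R_{x_k}(\zeta_tv_t)$ and $g_t=\mathcal T^*_{\zeta_tv_t}\,\mathrm{Estimate}(z_t,y_k)$.
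>    - Set $u_{t+1}=\mathcal P_{\{\|u\|\le D\}}(u_t-\gamma g_t)$.
> 3. Draw $t$ uniformly from $\{1,\dots,T\}$. Set $x_{k+1}=R_{x_k}(v_t)$ and $y_{k+1}=\mathrm{Ascent}(x_{k+1},y_k,1)$.
>
> Output $\hat x$, drawn uniformly from $x_0,\dots,x_{K-1}$.

Step 2 learns a direction by online gradient descent, as in [11]. It keeps the base point fixed while doing so, as in [9, 10]. All vectors in an epoch therefore lie in one tangent space, and curvature does not enter. The random choice of $v_t$ keeps the queries in $\Omega$ almost surely.

## 5 Complexity Analysis

All proofs are in the Appendix.

### 5.1 Convergence of ML-RGDA

**Lemma 1.** The map $y^*$ is $\kappa$-Lipschitz, and $\Omega$ has full measure. For $x\in\Omega$, the map $y\mapsto\operatorname{grad}_xf(x,y)$ is $L$-Lipschitz, and $\Phi$ is differentiable at $x$ with $\operatorname{grad}\Phi(x)=\operatorname{grad}_xf(x,y^*(x))$.

**Lemma 2.** If $\mathbb E\|y-y^*(z)\|^2\le s_{j-1}^2/L^2$, then $y'=\mathrm{Ascent}(z,y,j)$ satisfies $\mathbb E\|y'-y^*(z)\|^2\le s_j^2/L^2$.

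**Lemma 3.** Suppose $z\in\Omega$ almost surely and $\mathbb E\|y^0-y^*(z)\|^2\le s_0^2/L^2$. Then Algorithm 1 satisfies

$$\mathbb E\big\|\mathbb E[\hat g\mid z,y^0]-\operatorname{grad}\Phi(z)\big\|\le\frac\epsilon8,\qquad \mathbb E\|\hat g\|^2\le(11G)^2.$$

Its expected number of calls is $O\big(1+\kappa^2\sigma^2J^2/G^2+\kappa\log(1+\kappa^2L^2\delta^2/G^2)\big)$.

**Theorem 1.** Let Assumptions 1–4 hold and let $\epsilon\le\min\{G,\kappa L\delta,\Delta/\delta\}$. Put $\Lambda=\min\{G,\kappa L\delta\}/\epsilon$. Then ML-RGDA satisfies $\mathbb E\|\operatorname{grad}\Phi(\hat x)\|_\delta\le\epsilon$, and its expected number of calls is

$$O\!\left(\frac{\Delta}{\delta\epsilon^3}\Big[G^2+\kappa^2\sigma^2\log^2(2\Lambda)+\kappa G^2\log\Big(1+\frac{\kappa^2L^2\delta^2}{G^2}\Big)\Big]\right). \tag{4}$$

**Remark 1.** The first term of (4) is the cost of minimizing a Lipschitz function [11, 12]. The third is at most the first when $\delta\le G/(\kappa^{3/2}L)$. If we only know $\|y_0-y^*(x_0)\|\le D_0$, we first run Ascent at $x_0$ through the levels up to $j=1$, starting from a sufficiently negative one. This adds $O(\kappa\log(2+D_0/(\kappa\delta))+\kappa^2\sigma^2/\epsilon^2)$ calls.

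### 5.2 A Matching Lower Bound

In this subsection, stationarity refers to the exponential map and parallel transport.

**Theorem 2.** There are universal constants $c>0$ and $C_0\ge1$ with the following property. Suppose $\kappa\ge3$, $\Delta\ge C_0\delta\epsilon$ and

$$\Lambda_*:=\min\Big\{\frac{\kappa L\delta}\epsilon,\ \frac{\kappa\sigma}\epsilon,\ \frac{G^2\delta}{\Delta\epsilon}\Big\}\ge C_0.$$

Let $\mathcal M$ be $\mathbb R^d$, or a round $d$-sphere of sufficiently large radius, with $d$ large enough in terms of the parameters and the radius. For every randomized algorithm making at most

$$c\,\frac{\kappa^2\sigma^2\Delta}{\delta\epsilon^3}\log^2\Lambda_*$$

calls, there is an instance satisfying Assumptions 1–4 on which its output obeys $\|\operatorname{grad}\Phi(\hat x)\|_{2\delta}\ge2\epsilon$ with probability at least $9/10$.

In this instance $\mathcal Y$ is a ball of radius $O(G/L)$, every $f(\cdot,y)$ is $G$-Lipschitz, and $y_0=y^*(x_0)$. The oracle returns $f$ and $\operatorname{grad}_xf$ exactly, and adds independent isotropic Gaussian noise to $\nabla_yf$.

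The proof uses two lemmas. In a usual chain function, the gradient reaches one coordinate beyond those already found. In ours it reaches many, with harmonic decay.

**Lemma 4 (harmonic chain).** Let $M$ be a positive multiple of $4$, let $K\ge16$, and put $N=KM$ and $\alpha=512\,\epsilon\sqrt M/\ln(1+M)$. There is a smooth $H:\mathbb R^N\to\mathbb R$ with the following properties.

- **(a)** $|H|\le CK\delta\epsilon$, $\ \|\nabla H\|\le CM^2\sqrt K\,\epsilon$ and $\|\nabla^2H\|\le CM^5\epsilon/\delta$.
- **(b)** $\nabla H(0)$ is supported on the first $4M$ coordinates.
- **(c)** If $m\ge1$ and $\xi_j=0$ for all $j>m$, then $|\partial_jH(\xi)|\le\alpha/(j-m)$ for all $j>m$.
- **(d)** If the last $4M$ coordinates of $\xi$ vanish, there is $u$ with $\|u\|\le1$ and $|\langle u,\xi\rangle|\le68\sqrt M\delta$ such that $\langle\nabla H(\xi'),u\rangle\ge4\epsilon$ whenever $\|\xi'-\xi\|\le4\delta$.

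**Lemma 5.** Let $W\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/d)$ entries. In rounds $t=1,\dots,Q$, a procedure chooses $q_t$ and observes $W^\top q_t$, then chooses $b_t$ and observes $Wb_t$. Its choices may depend on earlier observations and on independent randomness. Then there is a random $\beta\ge0$ with $\mathbb E\beta^2\le kQ/d$ such that every $W^\top q_t$ lies within $\beta\|q_t\|$ of $\operatorname{span}\{b_s:s<t\}$.

**Idea of the proof.** We let $y^*(x)$ encode $\nabla H/L$, and arrange that a dual error $r$ hides a tail of $\nabla H$ of norm about $Lr$. The dual gradient shows this tail only at scale $1/\kappa$. By Hilbert's inequality, all the harmonic tails seen so far form a matrix of bounded norm. Hence the algorithm needs about $(\kappa\sigma/\alpha)^2$ calls per coordinate. Since the harmonic series diverges, $\alpha$ can be a factor $\log M$ smaller than in a usual chain. This produces the squared logarithm.

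### 5.3 The Optimal Complexity

Let $\mathsf N(\delta,\epsilon)$ be the least number of calls that suffices to find a $(\delta,\epsilon)$-stationary point with probability $1/2$, for every instance of Assumptions 1–4 on every complete manifold.

**Corollary 1.** Fix positive $G,L,\mu,\sigma,\Delta$ with $\kappa\ge3$.

**(i)** For every $\delta>0$ and all sufficiently small $\epsilon$,

$$\mathsf N(\delta,\epsilon)=\Theta\Big(\frac{\kappa^2\sigma^2\Delta}{\delta\epsilon^3}\log^2\frac1\epsilon\Big).$$

**(ii)** If $\kappa L\Delta\le G^2\le\kappa^2\sigma^2$, then for all sufficiently small $\epsilon$,

$$\mathsf N\Big(\frac{C_0\epsilon}{\kappa L},\,\epsilon\Big)=\Theta\Big(\frac{\kappa^3L\sigma^2\Delta}{\epsilon^4}\Big).$$

**Remark 2.** If $f$ is jointly $L$-smooth on a Euclidean space, then $\Phi$ is $2\kappa L$-smooth [2]. The target in (ii) is then equivalent, up to constants, to $\|\nabla\Phi\|\le\epsilon$, whose leading cost is $\kappa L\sigma^2\Delta/\epsilon^4$ [4–7]. Losing smoothness in $x$ therefore costs a factor $\kappa^2$. In stochastic minimization with dominant noise, the corresponding factor is a constant [11].

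**Remark 3.** Let $\mu\to0$ in Theorem 2, with the other parameters fixed. The bound diverges, while the Lipschitz constants and the diameter of $\mathcal Y$ stay bounded. So no dimension-free guarantee for this criterion is possible when $f(x,\cdot)$ is merely concave.

## 6 Conclusion

We determined the high-accuracy sample complexity of nonconvex–strongly-concave minimax optimization without smoothness in the minimizing variable. It exceeds the cost of stochastic Lipschitz minimization by a factor of order $\kappa^2\log^2(1/\epsilon)$, and curvature adds nothing to it. The lower bound concerns fresh samples. It does not cover oracles that evaluate one sample at several points, and we do not claim that the last term of (4) is optimal.

## Appendix: Detailed Proofs

### A.1 Analysis of ML-RGDA

**Proof of Lemma 1.** Put $r=\operatorname{dist}(x,x')$ and $e=y^*(x')-y^*(x)$. The two optimality conditions and strong concavity give

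$$\mu\|e\|^2\le\langle\nabla_yf(x',y^*(x'))-\nabla_yf(x,y^*(x')),\,e\rangle\le Lr\|e\|,$$

so $y^*$ is $\kappa$-Lipschitz. Integrating Assumption 1 along a segment of $\mathcal Y$ gives

$$|f(x',y)-f(x,y)-f(x',y')+f(x,y')|\le Lr\|y-y'\|. \tag{5}$$

Take $y=y^*(x')$ and $y'=y^*(x)$. Since $f(x,y)\le f(x,y')$, we get

$$0\le\Phi(x')-f(x',y^*(x))\le\kappa Lr^2. \tag{6}$$

By (5) and (6), for every $y$,

$$|f(x',y)-f(x,y)|\le Gr+\kappa Lr^2+Lr\|y-y^*(x)\|.$$

Hence $f(\cdot,y)$ is locally Lipschitz. By Rademacher's theorem, almost every $x$ is a point of differentiability for all $y$ in a countable dense set. By (5), difference quotients in $x$ are $L$-Lipschitz in $y$. So differentiability at such $x$ extends to all $y$, and the gradient is $L$-Lipschitz in $y$. The last claim follows from (6). ∎

**Proof of Lemma 2.** Write $\lambda=\lambda_j\le1/L$. The map $y\mapsto y+\lambda\nabla_yf(z,y)$ is $(1-\lambda\mu)$-Lipschitz. To see this, mollify in the interior of $\mathcal Y$, where the Hessian then lies between $-LI$ and $-\mu I$.

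The point $y^*(z)$ is fixed by the exact projected step. So each stochastic step takes a mean squared error $e$ to at most $(1-\lambda\mu)^2e+\lambda^2\sigma^2$. After $n_j$ steps the error is at most

$$\exp(-4)\,\frac{4s_j^2}{L^2}+\frac{\lambda\sigma^2}\mu\le\frac{s_j^2}{L^2}.\qquad∎$$

**Proof of Lemma 3.** Imagine that the whole sequence $y^1,\dots,y^{j_1}$ is generated independently of $l$. By Lemmas 1 and 2,

$$\mathbb E\|\operatorname{grad}_xf(z,y^j)-\operatorname{grad}\Phi(z)\|^2\le s_j^2\qquad(0\le j\le j_1).$$

Averaging over $l$ makes the corrections telescope, so

$$\mathbb E[\hat g\mid z,y^0]=\mathbb E[\operatorname{grad}_xf(z,y^{j_1})\mid z,y^0].$$

This gives the bias bound.

The vector in step 3 has root mean square at most $G+s_{j_0}+G\le3G$. The difference at level $j$ has root mean square at most $s_j+s_{j-1}+2s_j=5s_j$. The correction therefore has second moment at most

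$$25\sum_j\frac{s_j^2}{p_j}\le25G^2\sum_{i=1}^J\Big(\frac1J+2^{-i}\Big)\le50G^2.$$

Since $3+\sqrt{50}<11$, the second moment bound follows.

If $j_0\ge1$, then $s_{j_0}>G/2$. So reaching level $j_0$ and performing step 3 costs $O(1+\kappa j_0+\kappa^2\sigma^2/G^2)$. The remaining expected cost is

$$\sum_{j>j_0}p_j\,O\Big(\kappa(j-j_0)+\frac{\kappa^2\sigma^2}{s_j^2}\Big)=O\Big(\frac{\kappa s_{j_0}^2}{G^2}+\frac{\kappa^2\sigma^2J^2}{G^2}\Big).$$

Finally, considering $j_0=0$ and $j_0\ge1$ separately shows that $j_0+s_{j_0}^2/G^2=O(\log(1+\kappa^2L^2\delta^2/G^2))$. ∎

**Proof of Theorem 1.** We first check by induction that $\mathbb E\|y_k-y^*(x_k)\|^2\le(\kappa\delta)^2=s_1^2/L^2$. This holds for $k=0$. If it holds for $k$, then every random point $z$ within distance $\delta$ of $x_k$ satisfies

$$\mathbb E\|y_k-y^*(z)\|^2\le(2\kappa\delta)^2=s_0^2/L^2.$$

Since $\|v_t\|\le\delta$, this applies to $x_{k+1}$, and Lemma 2 completes the induction. It also applies to every $z_t$.

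Fix an epoch. Given the past, $\zeta_tv_t$ has a density. As $R_{x_k}$ is a local diffeomorphism almost everywhere, $z_t\in\Omega$ almost surely. So Lemma 3 applies. Put

$$h_t=\mathcal T^*_{\zeta_tv_t}\operatorname{grad}\Phi(z_t)\in\partial_\delta\Phi(x_k).$$

The function $\zeta\mapsto\Phi(R_{x_k}(\zeta v_t))$ is Lipschitz, and by (3) its derivative at $\zeta_t$ is $\langle h_t,v_t\rangle$. Therefore

$$\mathbb E[\Phi(x_{k+1})-\Phi(x_k)]=\frac1T\sum_t\mathbb E\langle h_t,v_t\rangle\le\frac1T\sum_t\mathbb E\langle h_t,u_t\rangle+\frac{GD}{\sqrt T}. \tag{7}$$

Let $V=11G$. Expanding $\|u_{t+1}-u\|^2$ and summing gives, for all $\|u\|\le D$,

$$\sum_t\langle g_t,u_t-u\rangle\le\frac{D^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2.$$

Choosing the best $u$ and then taking expectations,

$$\sum_t\mathbb E\langle g_t,u_t\rangle\le DV\sqrt T-D\,\mathbb E\Big\|\sum_tg_t\Big\|. \tag{8}$$

By Lemma 3, $g_t-h_t$ is the sum of a bias with mean norm at most $\epsilon/8$ and a martingale difference with second moment at most $V^2$. Hence

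$$\mathbb E\langle h_t,u_t\rangle\le\mathbb E\langle g_t,u_t\rangle+\frac{D\epsilon}8,\qquad \mathbb E\Big\|\sum_tg_t\Big\|\ge\mathbb E\Big\|\sum_th_t\Big\|-\frac{T\epsilon}8-V\sqrt T.$$

The average of the $h_t$ lies in $\partial_\delta\Phi(x_k)$. Combining these bounds with (7) and (8),

$$\mathbb E\|\operatorname{grad}\Phi(x_k)\|_\delta\le\frac{\mathbb E[\Phi(x_k)-\Phi(x_{k+1})]}D+\frac\epsilon4+\frac{3V}{\sqrt T}.$$

Averaged over $k$, the right side is at most $\epsilon/4+\epsilon/4+\epsilon/2$.

There are $KT=O(\Delta G^2/(\delta\epsilon^3))$ calls to Algorithm 1, and $J\le5+\log_2\Lambda$. So Lemma 3 gives (4). The updates of $y_k$ cost $Kn_1=O(K(\kappa+\kappa^2\sigma^2/\epsilon^2))$, which (4) absorbs because $\epsilon\le\min\{G,\kappa L\delta\}$. ∎

### A.2 The Two Lemmas for the Lower Bound

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$.

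**Proof of Lemma 4.**

*One block.* Put $\theta=2^{-10}M^{-2}$ and

$$o(t)=\chi(|t|/\theta),\qquad \varphi(t)=\int_0^t(1-o(s))\,ds,\qquad \psi(t)=\int_0^to(s)\big(1-\chi(|s|)\big)\,ds.$$

Then $|\varphi|\le2\theta$, $|\psi|\le2$ and $\varphi'(t)+\psi'(t)=1-\chi(|t|)$. For $p\in\mathbb R^M$, define

$$r_i=1+\sum_{l<i}\varphi'(p_l),\qquad P(p)=\frac1M\sum_{i=1}^M\chi(|p_i|),$$

$$b(p)=\frac1{\ln(1+M)}\sum_{i=1}^M\Big[\frac{\varphi(p_i)}{r_i}+2M\theta\operatorname{sgn}(p_i)\,o(p_i)\Big].$$

These functions are smooth, with $|b|\le4M^2\theta=2^{-8}$ and $\|\nabla P\|\le2/\sqrt M$. Differentiating,

$$\ln(1+M)\,\partial_ib=\frac{\varphi'(p_i)}{r_i}+o'(p_i)\sum_{l>i}\frac{\varphi(p_l)}{r_l^2}+2M\theta|o'(p_i)|\ \ge\ \frac{r_{i+1}-r_i}{r_i}\ \ge\ \ln\frac{r_{i+1}}{r_i}.$$

Sum over $i$ and use $\ln(1+s)\ge(s/M)\ln(1+M)$ for $s\in[0,M]$. This gives $\sum_i\partial_ib\ge M^{-1}\sum_i\varphi'(p_i)$, and hence

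$$\sum_{i=1}^M\Big(\partial_ib(p)+\frac{\psi'(p_i)}M\Big)\ge1-P(p). \tag{9}$$

*The chain.* For $p=(p^1,\dots,p^K)\in(\mathbb R^M)^K$, write $P_k=P(p^k)$ and $P_0=1$. Define

$$B(p)=\sum_{k=1}^K\Big[\frac1M\sum_{i=1}^M\psi(p^k_i)+\chi(4P_{k-1})\,b(p^k)\Big],$$

$$H(\xi)=4096\,\delta\epsilon\,B(\xi/h),\qquad h=\frac{64\delta}{\sqrt M}.$$

Thus $\nabla H(\xi)=64\epsilon\sqrt M\,\nabla B(\xi/h)$.

Give coordinate $i$ of block $k$ the *depth* $(k-1)M/4+i$, and number the $N$ coordinates in order of nondecreasing depth. At most four coordinates share a depth. So block $1$ lies among the first $4M$ positions, and block $K$ among the last $4M$.

*(a)* We have $|B|\le3K$. Since $|o'|\le2/\theta$, $|o''|\le C/\theta^2$ and $r_i\ge1$, the first partial derivatives of $B$ are $O(M)$ and the second are $O(M/\theta)=O(M^3)$. Each row of the Hessian has at most $3M$ nonzero entries. Hence $\|\nabla B\|\le CM^{3/2}\sqrt K$ and $\|\nabla^2B\|\le CM^4$. Rescaling gives (a).

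*(b) and (c).* If $p^k_i=0$, then

$$\frac{\partial B}{\partial p^k_i}=\frac{\chi(4P_{k-1})}{r_i(p^k)\ln(1+M)}. \tag{10}$$

At $p=0$ this vanishes for $k\ge2$, which proves (b).

Now let $p$ vanish after position $m$, and let position $j>m$ be coordinate $i$ of block $k$. Write $d_m$ and $d_j$ for the two depths. We may assume that (10) is nonzero.

We claim that $d_m\ge(k-1)M/4$. This is clear if $k=1$. If $k\ge2$, then $P_{k-1}>1/4$, so block $k-1$ has more than $M/4$ nonzero entries. One of them has depth greater than $(k-1)M/4$, and the claim follows.

Block $k$ therefore contains a coordinate at every depth strictly between $d_m$ and $d_j$. All of these coordinates are zero, so $r_i\ge\max\{1,d_j-d_m\}$. Consequently

$$j-m\le4(d_j-d_m+1)\le8r_i,$$

and (10) gives (c).

*(d)* Let $p=\xi/h$. Since $P_K=0$, there is a first $k\ge1$ with $P_k\le3/4$. Consider $p'$ with $\|p'-p\|\le4\delta/h=\sqrt M/16$. At $p'$ we have $P_{k-1}\ge5/8$ and $P_k\le7/8$. In particular $\chi(4P_{k-1})=1$.

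Sum the partial derivatives of $B$ at $p'$ over block $k$. By (9), the $k$-th summand of $B$ contributes at least $1/8$. The next summand, if there is one, contributes at most $16\sup|b|\le1/16$ in absolute value. So the sum is at least $1/16$.

Coordinates with $|\xi_j|>2h+4\delta$ have $|p'_j|>2$ and contribute zero. Let $u$ be $M^{-1/2}$ times the indicator of the other coordinates of block $k$. Then $\langle\nabla H(hp'),u\rangle\ge64\epsilon/16=4\epsilon$, and $|\langle u,\xi\rangle|\le\sqrt M(2h+4\delta)\le68\sqrt M\delta$. ∎

**Proof of Lemma 5.** Let $E_t$ and $F_t$ be the orthogonal projectors onto $\{q_1,\dots,q_t\}^\perp$ and $\{b_1,\dots,b_t\}^\perp$. Given the history after round $t$, the matrix $W-E_tWF_t$ is known, and $E_tWF_t$ has the law of $E_tW'F_t$ for an independent copy $W'$. This follows by induction. In suitable orthonormal bases, each observation reveals at most one row or column of the remaining Gaussian block, and the other entries are independent of it.

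Let $e_t$ be the normalization of $E_{t-1}q_t$, or zero if that vector vanishes. Put $\beta^2=\sum_t\|F_{t-1}W^\top e_t\|^2$. Each term has mean at most $k/d$. Since $q_t=\sum_{s\le t}\langle q_t,e_s\rangle e_s$ and the ranges of the $F_s$ decrease,

$$\|F_{t-1}W^\top q_t\|\le\sum_{s\le t}|\langle q_t,e_s\rangle|\,\|F_{s-1}W^\top e_s\|\le\beta\|q_t\|.\qquad∎$$

### A.3 Proof of Theorem 2

We use Hilbert's inequality [23]: the matrix $\big(1/(l+i)\big)_{l\ge1,\,i\ge0}$ has operator norm at most $\pi$ on $\ell_2$.

**Step 1: parameters.** Let $c_1$ be a small universal constant. Take $K=\lfloor c_1\Delta/(\delta\epsilon)\rfloor$, and let $M$ be the largest multiple of $4$ with $M^5\le c_1\Lambda_*$. For large $C_0$ we have $K\ge16$ and $M\ge4$. By Lemma 4(a) and the definition of $\Lambda_*$,

$$|H|\le\frac\Delta3,\qquad \|\nabla H\|\le\frac G{300},\qquad \|\nabla^2H\|\le\frac{\kappa L}{2000},\qquad n:=\Big\lfloor\Big(\frac{\kappa\sigma}{300\pi\alpha}\Big)^2\Big\rfloor\ge1. \tag{11}$$

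We show that $Q=n(N-8M)$ calls do not suffice. This proves the theorem, because

$$Q\ge\frac{nKM}2\ge c\,\frac{\kappa^2\sigma^2\Delta}{\delta\epsilon^3}\log^2\Lambda_*.$$

We choose, in this order, a small $\tau>0$, a large radius $\rho$, a small $\eta\le\tau/\rho$ and a large dimension $d$. The notation $O_*(\cdot)$ hides constants that may depend on the problem parameters, but not on these four numbers.

**Step 2: the instance.** Put $L_0=L/100$, $\nu=\epsilon/(8L_0)$ and

$$\omega(t)=\int_0^t\big(1-\chi(|s|/\tau)\big)\,ds.$$

Then $|\omega|\le2\tau$, $0\le\omega'\le1$, and $\omega(t)=t$ for $|t|\le\tau$. For $\xi\in\mathbb R^N$, define

$$\tilde\xi_j=\xi_j-\omega(\xi_j),\qquad g=\nabla H(\tilde\xi),\qquad a=\frac{g-\nabla H(0)}{L_0},\qquad S_j=\sum_{i\ge j}a_i^2.$$

By (11), the derivative of $a$ in $\xi$ satisfies $\|Da\|\le\kappa/20$. By Lemma 4(b), $g_j=L_0a_j$ for $j>4M$. Since $S_j$ is nonincreasing in $j$, for every $s\ge0$ we have

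$$\sum_{j>4M:\ S_j\le s}g_j^2\le L_0^2\,s. \tag{12}$$

Let $U,V\in\mathbb R^{d\times N}$ and $Z\in\mathbb R^{d\times Q}$ have independent $\mathcal N(0,1/d)$ entries. Let $\mathcal Y\subset\mathbb R^d$ be the centered ball of radius $2\sup\|a\|=O(G/L)$. Define

$$\varrho^2=\|y\|^2-2\langle V^\top y,a\rangle+\|a\|^2+\nu^2,\qquad \Gamma_j=\begin{cases}1,&j\le4M,\\ \chi\big(S_j/(4\varrho^2)\big),&j>4M,\end{cases}$$

$$F(\xi,y)=H(\tilde\xi)+\sum_{j=1}^N\Gamma_j\,g_j\,\omega(\xi_j)-\mu\varrho^2. \tag{13}$$

If $\varrho^2\le0$, we set $\Gamma_j$ and its derivatives to zero for $j>4M$. This convention only serves to define the responses for all matrices. It is never used on the instances we keep.

We transfer $F$ to the manifold as follows.

- On the sphere of radius $\rho$ in $\mathbb R^{1+d}$, let $\Pi$ drop the first coordinate. Put $f(x,y)=F(U^\top\Pi(x),y)$ and $x_0=(\rho,0)$.
- On $\mathbb R^d$, let $\Pi$ be the projection onto the ball of radius $\rho$. Put $f(x,y)=F(U^\top\Pi(x),y)+3\epsilon(\|x\|-\rho)_+$ and $x_0=0$. At $\|x\|=\rho$, the oracle returns the limit of the primal gradient from inside.

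In both cases $\Pi$ is $1$-Lipschitz, $\|\Pi(x)\|\le\rho$ and $y_0=0$. At call $t$, the oracle adds $\sigma Z_t$ to the dual gradient, where $Z_t$ is column $t$ of $Z$. This noise has variance $\sigma^2$.

**Step 3: the assumptions hold.** Call $(U,V)$ *good* if $\|U^\top U-I\|\le\eta$ and $\|V^\top V-I\|\le\eta$. For a good pair and small $\eta$, we have $\|U\|,\|V\|\le2$ and

$$\|y-Va\|^2+\frac{\nu^2}2\le\varrho^2\le\|y-Va\|^2+2\nu^2.$$

The function $\Gamma_jg_j$, its first derivatives, and its $yy$ and $\xi y$ derivatives are therefore $O_*(1)$. None of these involves $\omega''$.

*The dual problem.* Since $|\omega|\le2\tau$, we have $\nabla_y^2F=-2\mu I+O_*(\tau)$. So $F$ is $\mu$-strongly concave in $y$, and its dual gradient is Lipschitz in $y$ with constant $3\mu\le L$. As $F$ depends on $y$ only through $\varrho^2$,

$$\nabla_yF=-\lambda\,(y-Va),\qquad \lambda=2\mu+O_*(\tau)\in[\mu,3\mu], \tag{14}$$

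where $\lambda$ is a function of $\xi$, $\|y\|$ and $V^\top y$. The maximizer is $Va\in\mathcal Y$. It equals $y_0=0$ at $\xi=0$.

*The primal gradient.* Differentiating (13),

$$\nabla_\xi F=\Big(g_j\big[1-(1-\Gamma_j)\,\omega'(\xi_j)\big]\Big)_j-2\mu\,(Da)^\top(a-V^\top y)+O_*(\tau). \tag{15}$$

We have $2\mu\|Da\|\le L/10$ and $\|a-V^\top y\|\le5\sup\|a\|\le10\sup\|\nabla H\|/L_0$. Hence $\|\nabla_\xi F\|\le101\sup\|\nabla H\|+O_*(\tau)$. Lemma 4(d) also gives $4\epsilon\le\sup\|\nabla H\|$. By (11), every $f(\cdot,y)$ is then $G$-Lipschitz.

*The mixed derivative.* The vector $\nabla_y\Gamma_j$ vanishes unless $j>4M$ and $S_j\le8\varrho^2$, and its norm is at most $8/\varrho$. By (12), the matrix with rows $g_j\omega'(\xi_j)\nabla_y\Gamma_j^\top$ has norm at most $8\sqrt8\,L_0\le0.23L$. The term $-\mu\varrho^2$ contributes at most $2\mu\|V\|\|Da\|\le0.2L$. The remaining terms are $O_*(\tau)$. After multiplication by $\|U\|\le2$, the total is below $L$. This verifies Assumption 1.

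*The primal function.* Let $\Psi(\xi)=F(\xi,Va)$. By (14), its gradient is (15) evaluated at $y=Va$. There $\varrho^2\le2\nu^2$, so $\Gamma_j=1$ unless $j>4M$ and $S_j\le16\nu^2$. Also $a-V^\top y=O_*(\eta)$ and $g=\nabla H(\xi)+O_*(\tau)$. By (12),

$$\|\nabla\Psi(\xi)-\nabla H(\xi)\|\le4L_0\nu+O_*(\tau+\eta)\le\epsilon. \tag{16}$$

Similarly $\Psi=H-\mu\nu^2+O_*(\tau+\eta)$, so (11) gives $\Phi(x_0)-\inf\Phi\le\Delta$. Every good pair thus defines an instance with all the stated properties.

**Step 4: the algorithm gains at most one coordinate per $n$ calls.** Let $(x_t,y_t)$, for $1\le t\le Q$, be the queries, and let $x_{Q+1}$ be the output. Write $\xi^t=U^\top\Pi(x_t)$, and let $a^t,\lambda_t,\varrho_t$ be the corresponding values. Put $W=[V\ \ Z]$. We apply Lemma 5 twice.

- For $U$, regard $W$ and the algorithm's seed as independent randomness. Take $q_t=\Pi(x_t)$ and $b_t=\nabla_\xi F(\xi^t,y_t)$. The response to call $t$ can be computed from $U^\top q_t$ and $Ub_t$. The output is treated as one more round.
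- For $W$, regard $U$ and the seed as independent randomness. Take $q_t=y_t$ and $b'_t=(\lambda_ta^t,\ \sigma\mathbf e_t)$, where $\mathbf e_t$ is a standard basis vector of $\mathbb R^Q$. The value, the primal gradient and $\lambda_t$ can be computed from $W^\top y_t$. By (14), the dual response is $-\lambda_ty_t+Wb'_t$.

Let $\mathcal E$ be the event that both numbers $\beta$ from Lemma 5, as well as $\|U^\top U-I\|$ and $\|W^\top W-I\|$, are at most $\eta$. For large $d$, it has probability at least $9/10$ for every algorithm. On $\mathcal E$ the pair $(U,V)$ is good.

Put $m_t=4M+\lfloor(t-1)/n\rfloor$.

*Claim. On $\mathcal E$, each $b_t$ with $t\le Q$ is supported on the first $m_t$ coordinates.*

Assume this for all times before $t$. By Lemma 5, $|\xi^s_j|\le\eta\rho\le\tau$ for all $s\le t$ and $j>m_s$. So $\tilde\xi^s$ vanishes after position $m_s$, and Lemma 4(c) gives

$$|a^s_j|\le\frac{\alpha}{L_0\,(j-m_s)}\qquad(s\le t,\ j>m_s).$$

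Let $A$ be the matrix with entries $A_{ls}=\lambda_s\,a^s_{m_t+l}$, for $1\le l\le N-m_t$ and $s<t$. Then

$$|A_{ls}|\le\frac{300\,\alpha}{\kappa}\cdot\frac1{l+(m_t-m_s)}.$$

Each value of $m_t-m_s\ge0$ occurs for at most $n$ indices $s$. Hilbert's inequality and (11) therefore give

$$\|A\|\le\frac{300\pi\alpha\sqrt n}\kappa\le\sigma. \tag{17}$$

By Lemma 5 for $W$, there are coefficients $\gamma=(\gamma_s)_{s<t}$ such that $w=\sum_{s<t}\gamma_sb'_s$ is within $\eta\|y_t\|$ of $W^\top y_t$. Put $\bar a=(a^t,0)$. Since $\|W^\top y_t\|^2\le(1+\eta)\|y_t\|^2$,

$$\varrho_t^2\ge\|W^\top y_t-\bar a\|^2-\eta\|y_t\|^2+\nu^2\ge\tfrac12\|w-\bar a\|^2-(\eta+\eta^2)\|y_t\|^2+\nu^2\ge\tfrac12\|w-\bar a\|^2.$$

The last step holds for small $\eta$, because $\mathcal Y$ is bounded.

Let $a^+$ be the part of $a^t$ after position $m_t$. Keep only these coordinates of $w-\bar a$ and its last $Q$ coordinates. By (17),

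$$\|w-\bar a\|^2\ge\|A\gamma-a^+\|^2+\sigma^2\|\gamma\|^2\ge\|A\gamma-a^+\|^2+\|A\gamma\|^2\ge\tfrac12\|a^+\|^2.$$

So for every $j>m_t$ we have $S_j\le\|a^+\|^2\le4\varrho_t^2$, which forces $\Gamma_j=0$.

For these $j$ we also have $\omega'(\xi^t_j)=1$, so $\partial\tilde\xi/\partial\xi_j=0$. The quantities $H(\tilde\xi)$, $g$, $\varrho^2$ and $\Gamma$ depend on $\xi$ only through $\tilde\xi$. Hence $\partial F/\partial\xi_j=\Gamma_jg_j=0$ exactly. This proves the claim.

**Step 5: the output is not stationary.** Work on $\mathcal E$, and write $x=x_{Q+1}$ and $\xi=\xi^{Q+1}$. Since $m_Q\le N-4M$, the claim and Lemma 5 show that the last $4M$ coordinates of $\tilde\xi$ vanish. Let $u$ be the vector given by Lemma 4(d) at $\tilde\xi$. Then $\langle Uu,\Pi(x)\rangle=\langle u,\xi\rangle=O_*(1)$.

If $\operatorname{dist}(z,x)\le2\delta$, then

$$\|U^\top\Pi(z)-\tilde\xi\|\le2\delta(1+\eta)+2\tau\sqrt N\le4\delta.$$

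So Lemma 4(d) and (16) give

$$\langle\nabla\Psi(U^\top\Pi(z)),\ U^\top Uu\rangle\ge3\epsilon-O_*(\eta). \tag{18}$$

We now choose one test vector $e\in T_x\mathcal M$ with $\|e\|\le1+\eta$.

- *On the sphere,* let $e$ be the tangential part of $(0,Uu)$ at $x$. It differs from $(0,Uu)$ by $O_*(1/\rho)$. Parallel transport along a geodesic of length at most $2\delta$ changes it by another $O_*(1/\rho)$. So (18) applies up to this error.
- *On $\mathbb R^d$ with $\|x\|\le\rho+2\delta$,* let $e=Uu$. For $z$ within $2\delta$ of $x$, we have $\langle e,z\rangle=O_*(1)$ and $\|z\|\le\rho+4\delta$. The directional derivative of $\Pi$ at $z$ along $e$ is then $e+O_*(1/\rho)$, and that of the penalty is $O_*(1/\rho)$. Again (18) applies.
- *On $\mathbb R^d$ with $\|x\|>\rho+2\delta$,* let $e=x/\|x\|$. For $z$ within $2\delta$ of $x$, we have $\|z\|>\rho$ and $e=z/\|z\|+O_*(1/\rho)$. The derivative of $\Pi$ along $e$ is $O_*(1/\rho)$, and that of the penalty is $3\epsilon-O_*(1/\rho)$.

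In each case, every $v\in\partial_{2\delta}\Phi(x)$ satisfies $\langle v,e\rangle\ge3\epsilon-O_*(\eta+1/\rho)$, and hence $\|v\|\ge2\epsilon$.

Thus, with probability at least $9/10$, the pair $(U,V)$ is good and the algorithm fails. By averaging, there is a fixed good pair for which it fails with probability at least $9/10$ over the noise and its own randomness. ∎

### A.4 Proof of Corollary 1

Run ML-RGDA with accuracy $\epsilon/4$, and stop it if it exceeds four times the bound on its expected cost. By Markov's inequality, applied to the accuracy and to the cost, it succeeds with probability at least $1/2$. So (4) also bounds $\mathsf N(\delta,\epsilon)$.

For (i), both $\log(2\Lambda)$ and $\log\Lambda_*$ equal $(1+o(1))\log(1/\epsilon)$ as $\epsilon\to0$. The middle term of (4) eventually dominates, and it matches Theorem 2.

For (ii), small $\epsilon$ gives $\Lambda=\Lambda_*=C_0$, where we use $G^2\ge\kappa L\Delta$. The last term in the bracket of (4) is at most $\kappa C_0^2\epsilon^2$, and $G^2\le\kappa^2\sigma^2$. Both theorems then give the order

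$$\frac{\kappa^2\sigma^2\Delta}{\delta\epsilon^3}=\Theta\Big(\frac{\kappa^3L\sigma^2\Delta}{\epsilon^4}\Big).\qquad∎$$
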